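# The Price of Not Knowing the Nonparametric Component in a Partially Linear Cox Model with Independent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the partially linear additive Cox model, estimators of the regression parameter $\beta$ are often compared with an oracle that knows the nonparametric component $g(Z)$. We ask how far apart the two information bounds can be when the linear covariate $X$ is independent of $Z$ and censoring does not depend on $X$. For normal $X$, the bounds differ, per observed failure, by $\varrho\beta\beta'$ with $0\le\varrho\le0.65$. This holds for every $\beta$, every $g$, additive or not, and every distribution of $Z$. Without censoring, or under a class of covariate-free censoring laws, we obtain the sharp bound $\varrho\le6/\pi^2\approx0.608$. It is approached already with one unknown linear coefficient. For bounded $X$ of arbitrary distribution, the same bounds hold up to a uniform error of order $\|\beta\|^3$ as $\beta\to0$. Examples show that $6/\pi^2$ can be exceeded when censoring depends on $Z$, and that the worst-case price for a binary $X$ grows exponentially in $\beta$. We also give a consequence for Poisson subsampling.

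## 1 Introduction

Large survival databases make it possible to adjust for prognostic variables without specifying the form of their effects. Such adjustment protects against misspecification, but it uses up information. The amount lost matters most when, for computational reasons, only a subsample is analysed.

The efficiency theory of these models is well developed. Sasieni (1992a, 1992b) expressed the information in partly linear and continuously stratified Cox models through projections; Huang (1999) showed that a spline estimator attains the bound in the partially linear additive Cox (PLA-Cox) model; and Zhong et al. (2022) obtained the corresponding result for neural networks. For the ordinary Cox model, Efron (1977) and Oakes (1977) evaluated the cost of not knowing the baseline hazard. Optimal subsampling, developed for logistic regression by Wang et al. (2018), was extended to the Cox model by Zhang et al. (2024) and to the PLA-Cox model by Han et al. (2026).

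Han et al. (2026) compared their estimator with an oracle that is given the true $g$. In their simulations $X$ and $Z$ are drawn separately, and the two estimators have almost the same standard errors. In partially linear least squares with constant error variance this would be expected, because independence makes $g$ irrelevant to the information for $\beta$. In a Cox model, however, selective survival makes $X$ and $Z$ dependent within risk sets (Aalen et al., 2015). The bias caused by omitting $Z$ has been studied from Gail et al. (1984) to Bifenzi and Jacqmin-Gadda (2026). Adjusted and unadjusted variances were compared by Robinson and Jewell (1991) for logistic regression and by Ford et al. (1995) for survival models. We know of no work that determines how much can be lost relative to the oracle.

In this article, we study that loss when $X$ is independent of $Z$ and censoring does not depend on $X$. Our results differ from the earlier information calculations in three respects. First, for normal $X$ they give a bound that involves no nuisance quantity: the extra covariance is at most $0.65\,\beta\beta'$ divided by the expected number of failures. Second, without censoring, or under condition (M) below, we find the best constant, which is $6/\pi^2$. The classical comparison with the stratified model cannot give a constant below 1. Third, we show that the same constants govern small effects for every bounded $X$, whereas large effects can behave quite differently. The proof does not compute the projection that defines the information. It converts a predictor based on both time and covariates into one based on time alone, with a controlled increase in error.

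Section 2 introduces the model and states the main bounds. Section 3 treats non-normal covariates and covariate-dependent censoring. Section 4 applies the results to Poisson subsampling, and Section 5 concludes. The proofs are given in the Supplementary Material at the end of the paper.

## 2 Information Bounds and the Price of the Nonparametric Component

Consider a failure time $T$, a censoring time $C$, the indicator $\Delta=\mathbf 1(T\le C)$, and covariates $X\in\mathbb R^p$ and $Z\in\mathbb R^q$. One record is $O=(X,Z,T\wedge C,\Delta)$. The conditional hazard is

$$\lambda(t\mid X,Z)=\lambda_0(t)\exp\{\beta'X+g(Z)\}.\tag{1}$$

Write $\Lambda_0(t)=\int_0^t\lambda_0$, $W=\log\Lambda_0(T)$ and $d=P(\Delta=1)$. Define a measure $Q$ of total mass $d$ by

$$Qf=E\{\Delta f(W,X,Z)\},$$

and let $\|\cdot\|_Q$ be the norm of $L^2(Q)$.

Let $\mathcal H\subset L^2(Q)$ be a linear space of functions of $Z$, describing the directions in which $g$ is unknown. For the PLA-Cox model it consists of the sums $\sum_jh_j(Z_j)$. It may also be a spline space, a space of linear functions, or the space of all square-integrable functions of $Z$.

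Let $\Pi_0$ be the orthogonal projection in $L^2(Q)$ onto the functions $a(W)$. Let $\Pi$ be the projection onto the closed span of these functions and $\mathcal H$. With $u^{\otimes2}=uu'$, the information matrices for $\beta$ when $g$ is known and unknown are

$$\mathcal I_0=Q(X-\Pi_0X)^{\otimes2},\qquad \mathcal I=Q(X-\Pi X)^{\otimes2}\tag{2}$$

(Sasieni, 1992b; Huang, 1999). The baseline hazard is unknown in both cases. Our results concern the matrices in (2); their attainment by particular estimators requires the additional conditions of the cited papers. We define the *price* of not knowing $g$ as

$$D=d\,(\mathcal I^{-1}-\mathcal I_0^{-1}).$$

For $n$ records, the two covariance bounds differ by $D/(nd)$, where $nd$ is the expected number of failures.

We use the following conditions.

- **(C1)** $\Lambda_0$ is a strictly increasing map of $[0,\infty)$ onto itself, and $g$ is measurable and real-valued.
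- **(C2)** $X$ is independent of $Z$ and has a finite nonsingular covariance matrix $\Sigma$.
- **(C3)** $C$ takes values in $(0,\infty]$ and is independent of $(T,X)$ given $Z$.
- **(C4)** $\beta'X$ is normal, and $E(X\mid\beta'X)$ is an affine function of $\beta'X$.

Condition (C1) makes $W$ equivalent to $T$. Condition (C2) excludes confounding, which can cause a loss even at $\beta=0$. Condition (C3) allows a finite end of follow-up and arbitrary dependence of censoring on $Z$. Condition (C4) holds for multivariate normal $X$, and we regard it as satisfied when $\beta=0$. Its second part is the linearity condition of Li and Duan (1989). Under (C1)–(C3), both matrices in (2) are nonsingular.

For the sharp constant we use one more condition.

- **(M)** $C$ is independent of $(T,X,Z)$, and $P\{\Lambda_0(C)\ge t\}=\int e^{-\theta t}\mu(d\theta)$ for a probability measure $\mu$ on $[0,\infty)$.

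Uncensored data correspond to a point mass at zero. Since $\exp(-t^\alpha)$ is a Laplace transform for $0<\alpha\le1$, (M) also covers a Weibull baseline with independent Weibull censoring of the same or smaller shape. Throughout,

$$\kappa=6/\pi^2\ \text{ if (M) holds},\qquad \kappa=0.65\ \text{ otherwise}.$$

**Theorem 1.** *Under (C1)–(C4), for every $\mathcal H$,*

$$D=\varrho\,\beta\beta'\quad\text{for some }\varrho\in[0,\kappa].$$

Thus zero coefficients and ratios of nonzero coefficients have the oracle's variance bound. Only the common scale of $\beta$ is affected, and its squared coefficient of variation increases by at most $\kappa/(nd)$.

The next theorem shows that the price is generally positive and that $6/\pi^2$ cannot be lowered. It does not require normality.

**Theorem 2.** *Suppose that (C1)–(C3) hold.*

*(i) If $\beta\ne0$, $g\in\mathcal H$ and $g(Z)$ is not almost surely constant, then $D\neq0$.*

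*(ii) Let $C$ be independent of $(T,X,Z)$, let $Z_1$ be uniform on $(0,1)$, and let $\mathcal H$ contain $Z_1$. Fix $\beta$, $\lambda_0$, the laws of $X$, $Z$ and $C$, and $z_0\in[0,1)$. If $g(z)=L(z_1-z_0)$ and $L\to\infty$, then*

$$d\to1-z_0+z_0P(C=\infty),\qquad \mathcal I_0/d\to\Sigma,$$

*and, for every $v\in\mathbb R^p$,*

$$\liminf_{L\to\infty}v'Dv\ge\frac6{\pi^2}(v'\beta)^2.$$

*In particular, if (C4) and (M) also hold, then $D\to(6/\pi^2)\beta\beta'$.*

Under (C1)–(C4) and (M), therefore, the worst case for an entirely unknown function of any number of covariates equals the worst case for one unknown slope. The constant is the reciprocal of the variance of the extreme value distribution.

**Remark 1.** Assume (C1)–(C4) and no censoring, and put $s^2=\beta'\Sigma\beta$. Since $\beta\beta'\preceq s^2\Sigma^{-1}\preceq s^2\mathcal I_0^{-1}$, Theorem 1 gives, for all $v\ne0$,

$$\frac{v'\mathcal I_0^{-1}v}{v'\mathcal I^{-1}v}\ge1-R^2,\qquad R^2=\frac{s^2}{s^2+\pi^2/6}.$$

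For $\beta\ne0$, Theorem 2(ii) shows that this is sharp at $v=\Sigma\beta$. The quantity $R^2$ is a familiar measure of the variation explained by $X$ (Kent and O'Quigley, 1988). Here it is exactly the worst-case loss of efficiency.

**Remark 2.** Projecting onto all functions of $(W,Z)$ gives the information of the continuously stratified model, which is a lower bound for $\mathcal I$. This comparison cannot yield Theorem 1. For uncensored data and $X\sim N(0,1)$, identity (S.7) below shows that the stratified information is $1-\beta^2+o(\beta^2)$, whatever $g$ is. Along the sequence in Theorem 2(ii), $\mathcal I_0\to1$. Any constant obtained by this route is therefore at least 1.

## 3 Non-Normal Covariates and Covariate-Dependent Censoring

For small effects, normality is unnecessary. The following result applies, for example, to a randomized binary treatment.

**Theorem 3.** *Suppose that (C1)–(C3) hold and $X$ is bounded. There are constants $\varepsilon_0,K_0>0$, depending only on the law of $X$, such that whenever $\|\beta\|\le\varepsilon_0$,*

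$$\|D-\varrho\,\beta\beta'\|\le K_0\|\beta\|^3\quad\text{for some }\varrho\in[0,\kappa].$$

The remainder is uniform over $g$, $\lambda_0$, $\mathcal H$ and the law of $(Z,C)$, including arbitrarily heavy censoring. Together with Theorem 2(ii), this identifies $6/\pi^2$ as the sharp small-effect constant under (M) for every bounded $X$.

Neither (C4) nor (M) can simply be removed from the sharp bound.

**Theorem 4.** *Assume (C1)–(C3). Let $Z$ be uniform on $(0,1)^2$, and let $\mathcal H$ be the additive space.*

*(i) If $X$ is Bernoulli$(1/2)$, there is no censoring and $\beta\ge1$, then*

$$\frac{e^\beta}{4(1+\beta)}-8\le\sup_gD\le\frac{8e^\beta}{\beta},$$

*where the supremum is over bounded additive functions.*

*(ii) If $X\sim N(0,1)$, there exist $\beta\ne0$, a linear $g$ and a censoring time depending on $Z$ for which $D>(6/\pi^2)\beta^2$.*

Hence the best constant in Theorem 1 over all censoring mechanisms allowed by (C3) lies in $(6/\pi^2,\,0.65]$. The value $0.65$ exceeds it by less than 7%.

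## 4 Application to Poisson Subsampling

Let

$$M(t)=\mathbf 1(T\le t\wedge C)-\int_0^t\mathbf 1(T\wedge C\ge u)\,\lambda(u\mid X,Z)\,du.$$

The efficient influence function is

$$\varphi=\mathcal I^{-1}\int\{X-(\Pi X)(\log\Lambda_0(t),Z)\}\,dM(t).$$

The oracle's influence function $\varphi_0$ is defined in the same way from $\mathcal I_0$ and $\Pi_0$.

Suppose that each of $n$ records is retained independently with probability $(r/n)w(O)$, where $w>0$ and $Ew=1$. The inverse-probability-weighted average of $v'\varphi$ has variance $r^{-1}E\{(v'\varphi)^2/w\}$. By the Cauchy–Schwarz inequality, the infimum over $w$ is $r^{-1}(E|v'\varphi|)^2$. Here we ignore the constraint $w\le n/r$, whose effect vanishes as $r/n\to0$. For $p=1$, this is the population version of the L-optimality criterion used by Han et al. (2026).

**Corollary 1.** *Under (C1)–(C4), for every $v\in\mathbb R^p$,*

$$0\le E(v'\varphi)^2-E(v'\varphi_0)^2\le\frac{\kappa}{d}(v'\beta)^2,\qquad
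\bigl|E|v'\varphi|-E|v'\varphi_0|\bigr|\le\sqrt{\frac\kappa d}\,|v'\beta|.$$

The first inequality compares variances under uniform subsampling. The second compares standard deviations when each influence function is used with its own optimal probabilities for $v'\beta$. We do not claim that the second is sharp.

As an illustration, consider the two simulation designs of Han et al. (2026), in which $\beta=(-1,-0.5,0,0.5,1)'$. In the first, $X$ is normal. In the second, $X$ is a normal vector plus an independent random sign times $(1,\dots,1)'$. The entries of $\beta$ sum to zero, so the sign does not enter $\beta'X$ and (C4) holds there too. Censoring is uniform, so we take $\kappa=0.65$. Table 1 evaluates the bound. By Theorem 2(i), the price is strictly positive for each nonzero coefficient.

**Table 1.** Upper bounds on $(\mathcal I^{-1}-\mathcal I_0^{-1})_{jj}$ in both designs, valid for every $g$.

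| Coefficient | 20% censored | 60% censored |
|---|---|---|
| $\beta_j=\pm1$ | 0.813 | 1.625 |
| $\beta_j=\pm0.5$ | 0.204 | 0.407 |
| $\beta_j=0$ | 0 | 0 |

## 5 Concluding Remarks

Independence of $X$ and $Z$ does not make the nonparametric component of a Cox model free. For normal $X$ and censoring that does not depend on $X$, it confines the cost to the scale of $\beta$ and bounds that cost by an absolute constant. Under (M), the best constant is $6/\pi^2$.

Several questions remain. First, we have not determined the best constant outside (M). For covariate-free censoring, including a fixed end of follow-up, it lies in $[6/\pi^2,0.65]$, and we conjecture that it equals the lower endpoint. Second, for a binary treatment we know the worst-case price only to leading order for small effects and, without censoring, up to a constant factor for large effects. Third, the exact worst-case price under L-optimal subsampling is open.

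## Supplementary Material

Absorbing a constant into $\lambda_0$ changes neither (2) nor the conditions, so we take $EX=0$ except in the proof of Theorem 4(i). Put

$$b=6/\pi^2,\quad V=\beta'X,\quad s^2=\beta'\Sigma\beta,\quad G=g(Z),$$

$$S=W+G,\quad \xi=S+V,\quad U=e^{\xi}.$$

By (1) and (C1)–(C3), $U$ is standard exponential, and $U$, $X$ and $(Z,C)$ are mutually independent. The variable $\xi$ has density $k(x)=\exp(x-e^x)$, mean $-\gamma$, where $\gamma$ is Euler's constant, and variance $1/b$. Given $(X,Z,C)$, we have $\Delta=\mathbf 1(\xi\le x_0)$ for some $x_0\in(-\infty,\infty]$.

The probability $P(\Delta=1\mid W,X,Z)$ does not depend on $X$. Hence, under $Q$, the conditional law of $X$ given $(W,Z)$ is proportional to

$$\exp\{\beta'x-e^Se^{\beta'x}\}\,P_X(dx).\tag{S.1}$$

This law is equivalent to $P_X$, so its covariance matrix is nonsingular. Consequently $\mathcal I_0\succeq\mathcal I\succeq Q\{\operatorname{Var}_Q(X\mid W,Z)\}\succ0$.

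### S.1 Auxiliary Lemmas

Let $\mathcal F$ be the class of continuously differentiable functions $f$ on $\mathbb R$ for which $|f(x)|+|f'(x)|$ is bounded by a constant times $1+|x|+e^x$. For $\nu\ge1$, define

$$A_\nu f(x)=\nu\int_0^\infty e^{-\nu y}f(x-y)\,dy.$$

The operator $A_\nu$ preserves constants and commutes with translations. It maps $\mathcal F$ into itself, with growth bounds uniform in $\nu$, and

$$(A_\nu f)'=A_\nu f'=\nu(f-A_\nu f).$$

Since $k'=(1-e^x)k$, integration by parts gives

$$E\{(U-1)f(\xi)\}=Ef'(\xi),\qquad f\in\mathcal F.\tag{S.2}$$

In the variable $e^x$, $A_1$ is Hardy's averaging operator. Lemma 1 is a weighted form of the classical fact that the identity minus this operator is an isometry of $L^2(0,\infty)$ (Brown et al., 1965). Lemma 2 is the zero-bias identity (Goldstein and Reinert, 1997) for the extreme value law; see Arras and Houdré (2019) for general infinitely divisible laws. We prove both for completeness. The main step is their combination in Lemma 3.

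**Lemma 1.** *Let $f\in\mathcal F$, $\nu\ge1$, $z=A_\nu f$ and $x_0\in(-\infty,\infty]$. Then*

$$\int_{-\infty}^{x_0}\{f^2-(f-z)^2\}\,k\,dx\ \ge\ \int_{-\infty}^{x_0}\frac{\nu-1+e^x}{\nu}\,z^2k\,dx\ \ge\ 0.$$

*Proof.* Since $f-z=z'/\nu$, we have $f^2-(f-z)^2=z^2+(z^2)'/\nu$. Integrating the last term by parts shows that the first integral equals the second plus $k(x_0)z(x_0)^2/\nu$. The boundary terms at $\pm\infty$ vanish because $z\in\mathcal F$. ∎

Define $A=b\sum_{j\ge1}j^{-2}A_j$. The weights $bj^{-2}$ sum to one.

**Lemma 2.** *For $f\in\mathcal F$,*

$$b\,E\{(\xi+\gamma)f(\xi)\}=E\{(U-1)Af(\xi)\}.$$

*Proof.* The Weierstrass product gives

$$Ee^{it\xi}=\Gamma(1+it)=e^{-i\gamma t}\prod_{j\ge1}\frac{e^{it/j}}{1+it/j}.$$

We may therefore write $\xi+\gamma=\sum_j(1-U_j)/j$, where the $U_j$ are independent standard exponentials and the series converges in $L^2$. Integration by parts in $U_j$ gives

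$$j^{-1}E\{(1-U_j)f(\xi)\}=j^{-2}E\{U_jf'(\xi)\}.$$

Weighting the law of $U_j$ by $U_j$ is equivalent to adding an independent standard exponential $U^*$ to it. Thus

$$E\{U_jf'(\xi)\}=Ef'(\xi-U^*/j)=E(A_jf)'(\xi)=E\{(U-1)A_jf(\xi)\},$$

where the last step uses (S.2). Sum over $j$ and multiply by $b$. ∎

**Lemma 3.** *For each $a\in\mathcal F$ there are functions $\ell_1$ and $\ell_2$, depending only on $a$, with the following properties. For all $u,h\in\mathbb R$ and $x_0\in(-\infty,\infty]$,*

$$E\{U-\ell_1(\xi-u)\}^2\le E\{U-a(\xi-u)-h\}^2+b,\tag{S.3}$$

$$E\Big[\mathbf 1(\xi\le x_0)\big(\{U-\ell_2(\xi-u)\}^2-\{U-a(\xi-u)-h\}^2-0.65\big)\Big]\le0.\tag{S.4}$$

*Proof of (S.3).* Put $\phi(x)=a(x)-bx$ and $\ell_1=1+\phi-A\phi$. Let $\eta=U-1-b(\xi+\gamma)$. By (S.2), $\operatorname{Cov}(U,\xi)=1$, so $E\eta^2=1-b$.

Define $f(x)=\phi(x-u)+h-1-b(u+\gamma)$. Then

$$U-a(\xi-u)-h=\eta-f(\xi),\qquad U-\ell_1(\xi-u)=U-1-(f-Af)(\xi).$$

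Lemma 2 gives

$$E\{(U-1)(f-Af)(\xi)\}=E\{\eta f(\xi)\}.$$

Jensen's inequality and Lemma 1 give

$$E(f-Af)^2(\xi)\le\sum_jbj^{-2}E(f-A_jf)^2(\xi)\le Ef^2(\xi).$$

Therefore

$$E\{U-\ell_1(\xi-u)\}^2\le1-2E\{\eta f(\xi)\}+Ef^2(\xi)=b+E\{\eta-f(\xi)\}^2.$$

*Proof of (S.4).* Put $c=0.46$ and $\ell_2=c+a-A_{3/2}a$. Now let $f(x)=a(x-u)+h-c$ and $z=A_{3/2}f$. With $f$ and $z$ evaluated at $\xi$,

$$\{U-\ell_2(\xi-u)\}^2-\{U-a(\xi-u)-h\}^2=2(U-c)z-\{f^2-(f-z)^2\}.$$

By Lemma 1 and completion of the square, the expectation of this quantity over $\{\xi\le x_0\}$ is at most

$$E\Big[\mathbf 1(\xi\le x_0)\Big\{2(U-c)z-\frac{1+2U}{3}z^2\Big\}\Big]\le E\{\mathbf 1(\xi\le x_0)\chi(U)\},$$

where

$$\chi(t)=\frac{3(t-c)^2}{1+2t}=\frac32\Big(t-1.42+\frac{0.9216}{t+1/2}\Big).$$

The alternating series for the exponential integral gives

$$E\frac1{U+1/2}=e^{1/2}\int_{1/2}^\infty\frac{e^{-t}}t\,dt\le e^{1/2}\Big(\log2-\gamma+\frac12-\frac1{16}+\frac1{144}\Big)<0.925.$$

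Hence $E\chi(U)<1.5(-0.42+0.9216\times0.925)<0.649$.

The function $\chi$ is convex on $[0,\infty)$, tends to infinity, and has $\chi(0)=0.6348$. Thus $\chi-0.65$ changes sign exactly once, from negative to positive. It follows that $\tau\mapsto\int_0^\tau\{\chi(t)-0.65\}e^{-t}dt$ first decreases from zero and then increases to a negative limit. It is therefore never positive, which proves (S.4). ∎

The functions $\ell_1$ and $\ell_2$ depend on neither $u$ nor $h$. The same function of time can thus be used for all covariate values, which gives the next lemma.

**Lemma 4.** *Under (C1)–(C3), for all $a(W)$ and $H(X,Z)$ in $L^2(Q)$,*

$$\|U-\Pi_0U\|_Q^2\le\|U-a(W)-H(X,Z)\|_Q^2+\kappa d.\tag{S.5}$$

*Proof.* By density, we may assume that $a$ is smooth with compact support. Condition on $(X,Z,C)$ and apply (S.4) with $u=V+G$ and $h=H(X,Z)$. Integration gives

$$\|U-\ell_2(W)\|_Q^2\le\|U-a(W)-H\|_Q^2+0.65\,d.$$

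Since $\Pi_0U$ is the best approximation to $U$ by a function of $W$, (S.5) follows with constant $0.65$.

Now assume (M). Then $Q=\int Q_\theta\,\mu(d\theta)$, where $Q_\theta f=E\{\exp(-\theta e^W)f\}$. All these weights are functions of $W$. Hence $E(U\mid W)$ is the best predictor of $U$ from $W$ under $Q$ and under every $Q_\theta$.

Fix $\theta$ and $(X,Z)$, and put $\rho=e^{V+G}$. After weighting by $\exp(-\theta e^W)$, the variable $e^W$ has subdensity $\rho e^{-(\rho+\theta)t}$. Under the normalized measure, $\widetilde U=U+\theta e^W$ is therefore standard exponential, and $W=\log\widetilde U-\log(\rho+\theta)$.

Apply (S.3) to $\widetilde U$ and the function $a(w)+\theta e^w$, which belongs to $\mathcal F$. Subtracting $\theta e^w$ from the resulting $\ell_1$ gives a function $\ell_\theta$ that does not depend on $(X,Z)$. Multiplying by the mass $\rho/(\rho+\theta)$ and integrating over $(X,Z)$, we obtain

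$$Q_\theta\{U-E(U\mid W)\}^2\le Q_\theta\{U-\ell_\theta(W)\}^2\le Q_\theta\{U-a(W)-H\}^2+b\,Q_\theta1.$$

Integration with respect to $\mu$ completes the proof. ∎

**Lemma 5.** *On any probability space, let $Z_1$ be uniform on $(0,1)$ and independent of a pair of real variables $(Y,S)$ with $EY^2<\infty$. If $W_L=S-L(Z_1-z_0)$, then $E(Y\mid W_L)\to EY$ in $L^2$ as $L\to\infty$.*

*Proof.* We may take $EY=0$. The laws of $(Y,W_L)$ and $(Y,-L(Z_1-z_0))$ are within total variation distance $\delta_L=E\min(1,|S|/L)$, which tends to zero. The second pair has independent components. If $|Y|\le K$ and $m_L(W_L)=E(Y\mid W_L)$, with $|m_L|\le K$, then

$$Em_L^2(W_L)=E\{Ym_L(W_L)\}\le2K^2\delta_L.$$

The general case follows by $L^2$ approximation, because conditional expectation is a contraction. ∎

### S.2 Proof of Theorem 1

If $\beta=0$, (S.1) gives $\Pi X=\Pi_0X=0$, so $D=0$. Suppose that $\beta\ne0$.

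*Step 1: reduction to the index $V$.* Let the columns of $B$ form a basis of $\{v:v'\Sigma\beta=0\}$. The matrix $(\beta,B)$ is nonsingular, and (C4) gives $E(B'X\mid V)=0$. Both $W$ and $\Delta$ are functions of $(V,U,Z,C)$, and $X$ is independent of $(U,Z,C)$. Hence $B'X$ is $Q$-orthogonal to every square-integrable function of $(V,W,Z)$.

Put

$$\iota=\|V-\Pi V\|_Q^2,\qquad \iota_0=\|V-\Pi_0V\|_Q^2,\qquad N=Q(B'X)^{\otimes2}.$$

Then $(\beta,B)'\mathcal I(\beta,B)=\operatorname{diag}(\iota,N)$. The same holds for $\mathcal I_0$, with $\iota_0$ in place of $\iota$. Inverting,

$$D=d\,(\iota^{-1}-\iota_0^{-1})\,\beta\beta',\tag{S.6}$$

and the scalar factor is nonnegative.

*Step 2: exchanging $V$ for $U$.* By (S.1) and (C4), the conditional density of $V$ given $(W,Z)$ under $Q$ is proportional to

$$\exp\{-v^2/(2s^2)+v-e^{S+v}\}.$$

Its logarithmic derivative at $V$ is $-\zeta/s^2$, where $\zeta=V-s^2(1-U)$. Integration by parts gives

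$$E_Q(\zeta\mid W,Z)=0,\qquad E_Q(\zeta V\mid W,Z)=s^2.\tag{S.7}$$

Therefore, for any $m(W,Z)\in L^2(Q)$ and any real $\alpha$,

$$\|V-m-\alpha\zeta\|_Q^2=\|V-m\|_Q^2-2\alpha s^2d+\alpha^2\|\zeta\|_Q^2.\tag{S.8}$$

Take $\alpha=1$ and minimize over functions $m$ of $W$ alone. This gives

$$s^4\|U-\Pi_0U\|_Q^2=\iota_0-2s^2d+\|\zeta\|_Q^2.\tag{S.9}$$

*Step 3: the bound.* Let $0<\alpha<1$ and $m=a(W)+h(Z)$ with $h\in\mathcal H$. Then

$$V-m-\alpha\zeta=-\alpha s^2U-a(W)+\{(1-\alpha)V+\alpha s^2-h(Z)\}.$$

The expression in braces is a function of $(X,Z)$. By Lemma 4, the left side of (S.8) is thus at least $\alpha^2s^4(\|U-\Pi_0U\|_Q^2-\kappa d)$. When (S.9) is substituted, the terms in $\|\zeta\|_Q^2$ cancel. Taking the infimum over $m$ gives

$$\iota\ge\alpha^2\iota_0+2\alpha(1-\alpha)s^2d-\kappa\alpha^2s^4d.$$

Choose $\alpha=(1+\kappa s^2)^{-1}$, so that $\alpha s^2=(1-\alpha)/\kappa$. Then

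$$\iota\ge\alpha^2\iota_0+(1-\alpha)^2\frac d\kappa\ge\Big(\frac1{\iota_0}+\frac\kappa d\Big)^{-1},$$

where the last step is the Cauchy–Schwarz inequality. Together with (S.6), this proves the theorem. ∎

### S.3 Proof of Theorem 2

(i) By (S.1), $E_Q(V\mid W,Z)=m(S)$ for a function $m$ satisfying

$$m'(x)=-e^x\operatorname{Cov}(V,e^V\mid S=x)<0.$$

The inequality is strict because $V$ is nondegenerate. Hence

$$Q\{(V-\Pi_0V)G\}=Q\big[\operatorname{Cov}_Q\{m(W+G),G\mid W\}\big].$$

The conditional covariance is nonpositive, and it is negative whenever $G$ is conditionally nondegenerate.

Under $Q$, the density of $Z$ given $W=w$, relative to $P_Z$, is proportional to

$$P\{\log\Lambda_0(C)\ge w\mid Z=z\}\,p_S\{w+g(z)\},$$

where the density $p_S$ of $S$ is everywhere positive. The first factor increases to one as $w\to-\infty$. Thus $G$ is conditionally nondegenerate for all sufficiently negative $w$, and these values have positive $Q$-measure.

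It follows that $V-\Pi_0V$ is not orthogonal to $G\in\mathcal H$. Hence $\beta'\mathcal I\beta<\beta'\mathcal I_0\beta$, and $D\ne0$.

(ii) Use the same variables $(X,U,Z,C)$ for all $L$. Then $S=\xi-V$ is fixed and $W=S-L(Z_1-z_0)$. Almost surely,

$$\Delta\to\Delta_\infty=\mathbf 1(Z_1>z_0)+\mathbf 1(Z_1<z_0,\ C=\infty).$$

The limit is independent of $(X,S)$, and $d\to d_\infty=E\Delta_\infty>0$.

Since censoring is free of covariates, $\Pi_0X=E(X\mid W)$. By Lemma 5 this tends to zero in $L^2$, so $\mathcal I_0\to d_\infty\Sigma$.

The variable $S+\gamma=W+G+\gamma$ lies in the range of $\Pi$. Use the linear regression of $X$ on it as a trial function. By dominated convergence,

$$\mathcal I\preceq E\Big[\Delta\Big\{X+\frac{\Sigma\beta\,(S+\gamma)}{s^2+1/b}\Big\}^{\otimes2}\Big]\longrightarrow d_\infty\Big(\Sigma-\frac{\Sigma\beta\beta'\Sigma}{s^2+1/b}\Big).$$

The limit equals $d_\infty(\Sigma^{-1}+b\beta\beta')^{-1}$. Inversion gives $\liminf v'Dv\ge b(v'\beta)^2$. The last assertion follows from Theorem 1. ∎

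### S.4 Proof of Theorem 3

All constants in this proof depend only on the law of $X$. Put $\varepsilon=\|\beta\|\le1$ and $t=e^S$, and let $m=E_Q(X\mid W,Z)$.

The weight in (S.1) is proportional to $\exp\{\beta'x-t(e^{\beta'x}-1)\}$. When $\varepsilon(1+t)\le1$, this equals $1+(1-t)\beta'x+O\{\varepsilon^2(1+t)^2\}$ and is bounded away from zero. Hence

$$m=(1-t)\Sigma\beta+O\{\varepsilon^2(1+t)^2\},\qquad E_Q(XX'\mid W,Z)=\Sigma+O\{\varepsilon(1+t)\}.$$

When $\varepsilon(1+t)>1$, both statements hold because $X$ is bounded.

We have $t=Ue^{-V}=U\{1+O(\varepsilon)\}$. Also $Q(1+U)^4\le d\,E(1+U)^4$, since censoring truncates $U$ from above given $(X,Z,C)$. Therefore

$$\|m-(1-U)\Sigma\beta\|_Q=O(\varepsilon^2\sqrt d),\qquad Q(XX')=d\{\Sigma+O(\varepsilon)\}.$$

In particular, $\|m\|_Q=O(\varepsilon\sqrt d)$. Since $\Pi X=\Pi m$ and $\Pi_0X=\Pi_0m$, both $\mathcal I/d$ and $\mathcal I_0/d$ equal $\Sigma+O(\varepsilon)$.

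The operator $\Pi-\Pi_0$ is an orthogonal projection that annihilates constants. Define

$$\varrho=d^{-1}\|(\Pi-\Pi_0)U\|_Q^2=d^{-1}\big(\|U-\Pi_0U\|_Q^2-\|U-\Pi U\|_Q^2\big).$$

Lemma 4 gives $0\le\varrho\le\kappa$, and

$$\mathcal I_0-\mathcal I=Q\{(\Pi-\Pi_0)m\}^{\otimes2}=d\{\varrho\,\Sigma\beta\beta'\Sigma+O(\varepsilon^3)\}.$$

For sufficiently small $\varepsilon$, the result follows from $D=d\,\mathcal I^{-1}(\mathcal I_0-\mathcal I)\mathcal I_0^{-1}$. ∎

### S.5 Proof of Theorem 4

(i) Take $X\in\{0,1\}$ and $g(z)=\beta\mathbf 1(z_1>1/2)$. Put $J=X+\mathbf 1(Z_1>1/2)$, so that $W=\xi-\beta J$. Then

$$\mathcal I_0\ge E\operatorname{Var}(X\mid J,\xi)=1/8.$$

Let $a(W)$ be $\lfloor(\log\beta-W)/\beta\rfloor$, truncated to $[0,2]$. It equals $J$ whenever $\beta e^{-\beta}<U\le\beta$. This event fails with probability at most $(1+\beta)e^{-\beta}$. Thus

$$\mathcal I\le E\{J-a(W)\}^2\le4(1+\beta)e^{-\beta},$$

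which gives the lower bound.

For the upper bound, let $f_0$ and $f_1$ be the exponential densities with rates $1$ and $e^\beta$. They are the densities of $e^S$ given $X=0$ and $X=1$. We have $f_1\ge f_0$ on $[0,t_0]$, where $t_0=\beta/(e^\beta-1)\le1$. For every $g$,

$$\mathcal I\ge E\operatorname{Var}(X\mid S)=\frac12\int\frac{f_0f_1}{f_0+f_1}\ge\frac{1-e^{-t_0}}4\ge\frac{\beta e^{-\beta}}8.$$

Hence $D\le\mathcal I^{-1}\le8e^\beta/\beta$.

(ii) Take $g(z)=Lz_1$ and $J=\mathbf 1(Z_2\le z_*)$, where $0<z_*<1$. For $\tau>0$, put $C=\Lambda_0^{-1}(\tau e^{-G})$ if $J=1$, and $C=\infty$ otherwise. A failure is observed exactly when $J=0$ or $S\le\log\tau$. Under the probability measure $\bar Q=Q/d$, the variable $Z_1$ is therefore uniform and independent of $(X,S,J)$, whose law does not involve $L$.

For a variable $Y$, let $\mathcal R(Y)$ be the variance of its linear regression fit on $(1,S,J)$ under $\bar Q$. Put $\sigma^2=\operatorname{Var}_{\bar Q}X$. The three regressors lie in the range of $\Pi$, so $\mathcal I\le d\{\sigma^2-\mathcal R(X)\}$. Lemma 5 gives $\mathcal I_0\to d\sigma^2$, and (S.7) gives $\mathcal R(X)=\beta^2\mathcal R(U)$. Hence

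$$\liminf_{L\to\infty}D/\beta^2\ge\mathcal R(U)/\sigma^4.$$

As $\beta\to0$, dominated convergence shows that $\sigma^2\to1$ and that $\mathcal R(U)$ tends to its value at $\beta=0$. Splitting that value into between-group and within-group parts gives

$$\omega(1-\omega)(1-m_\tau)^2+\frac{(1-\omega+\omega c_\tau)^2}{(1-\omega)/b+\omega v_\tau}.$$

Here $\omega=\bar Q(J=1)$ at $\beta=0$, and

$$m_\tau=E(U\mid U\le\tau),\quad v_\tau=\operatorname{Var}(\xi\mid U\le\tau),\quad c_\tau=\operatorname{Cov}(U,\xi\mid U\le\tau).$$

For each $\tau$, any $\omega\in(0,1)$ can be obtained by choosing $z_*$. As $\tau\to0$, the conditional density of $U/\tau$ tends uniformly to the uniform density on $(0,1)$. Thus $(m_\tau,v_\tau,c_\tau)\to(0,1,0)$, and the value above tends to

$$\omega(1-\omega)+\frac{(1-\omega)^2}{(1-\omega)/b+\omega}.$$

This function equals $b$ at $\omega=0$. Its derivative there is $1-b-b^2$, which is positive because $b<0.61$. Choosing successively $\omega$, $\tau$ and $\beta>0$ small, and then $L$ large, gives $D>b\beta^2$. ∎

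### S.6 Proof of Corollary 1

The martingale isometry gives $E\varphi^{\otimes2}=\mathcal I^{-1}$ and $E\varphi_0^{\otimes2}=\mathcal I_0^{-1}$. Since $X-\Pi X$ is orthogonal to $\Pi X-\Pi_0X$, it also gives

$$E(\varphi\varphi_0')=\mathcal I^{-1}\,Q\{(X-\Pi X)(X-\Pi_0X)'\}\,\mathcal I_0^{-1}=\mathcal I_0^{-1}.$$

Hence

$$E(v'\varphi-v'\varphi_0)^2=E(v'\varphi)^2-E(v'\varphi_0)^2=v'Dv/d.$$

Theorem 1 gives the first assertion. The triangle and Cauchy–Schwarz inequalities give the second. ∎

## References

Aalen, O. O., Cook, R. J. and Røysland, K. (2015). Does Cox analysis of a randomized survival study yield a causal treatment effect? *Lifetime Data Analysis* 21, 579–593.

Arras, B. and Houdré, C. (2019). *On Stein's Method for Infinitely Divisible Laws with Finite First Moment.* Springer.

Bifenzi, A. and Jacqmin-Gadda, H. (2026). Built-in selection bias in proportional hazards models with omitted covariates: simulation evidence and alternative approaches. arXiv:2606.19982.

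Brown, A., Halmos, P. R. and Shields, A. L. (1965). Cesàro operators. *Acta Scientiarum Mathematicarum (Szeged)* 26, 125–137.

Efron, B. (1977). The efficiency of Cox's likelihood function for censored data. *Journal of the American Statistical Association* 72, 557–565.

Ford, I., Norrie, J. and Ahmadi, S. (1995). Model inconsistency, illustrated by the Cox proportional hazards model. *Statistics in Medicine* 14, 735–746.

Gail, M. H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika* 71, 431–444.

Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Annals of Applied Probability* 7, 935–952.

Han, D., Sun, L., Wang, C., Wang, D., Wang, H. and Zhang, H. (2026). Efficient Poisson subsampling for the partially linear additive Cox model. arXiv:2608.19599.

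Huang, J. (1999). Efficient estimation of the partly linear additive Cox model. *Annals of Statistics* 27, 1536–1563.

Kent, J. T. and O'Quigley, J. (1988). Measures of dependence for censored survival data. *Biometrika* 75, 525–534.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Annals of Statistics* 17, 1009–1052.

Oakes, D. (1977). The asymptotic information in censored survival data. *Biometrika* 64, 441–448.

Robinson, L. D. and Jewell, N. P. (1991). Some surprising results about covariate adjustment in logistic regression models. *International Statistical Review* 59, 227–240.

Sasieni, P. (1992a). Information bounds for the conditional hazard ratio in a nested family of regression models. *Journal of the Royal Statistical Society, Series B* 54, 617–635.

Sasieni, P. (1992b). Non-orthogonal projections and their application to calculating the information in a partly linear Cox model. *Scandinavian Journal of Statistics* 19, 215–233.

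Wang, H., Zhu, R. and Ma, P. (2018). Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association* 113, 829–844.

Zhang, H., Zuo, L., Wang, H. and Sun, L. (2024). Approximating partial likelihood estimators via optimal subsampling. *Journal of Computational and Graphical Statistics* 33, 276–288.

Zhong, Q., Mueller, J. and Wang, J.-L. (2022). Deep learning for the partially linear Cox model. *Annals of Statistics* 50, 1348–1375.
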